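\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\w}{\bm{\mathrm w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Accelerated Multi-Task Gradient Descent Method with the Exact Optimal Rate under Asymmetric and Time-Varying Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-task Gradient Descent (MGD) trains related tasks together by transferring parameters through row-stochastic matrices, which may be asymmetric and may change at every iteration. For $\xi$-strongly convex, $L$-smooth costs and transfer strength $\sigma$, its convergence theorem gives a steady-state bound and a transient that decays in order $(L+\sigma)/\xi$ iterations. We propose Accelerated MGD (AMGD), which also uses one gradient and one transfer per task and iteration. With no further assumption on the transfer, it has a steady-state bound that is never larger, and its transient decays in order $\sqrt{(L+\sigma)(\xi+\sigma)}/\xi$ iterations. We also determine the best possible linear rate exactly, both for time-varying and for fixed transfer. In each case a tuning of AMGD attains the rate, and no method that combines gradients and transferred vectors linearly can improve it uniformly in the problem size. For $\sigma=\sqrt{L\xi}$, the order $L/\xi$ of MGD becomes $(L/\xi)^{3/4}$ with time-varying transfer and $(L/\xi)^{1/2}$ with fixed transfer, and both exponents are optimal.
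\end{abstract}

\section{Introduction}

In multi-label learning, each of $T$ labels defines a learning task with its own cost $f_i$ and parameter $\bm w_i\in\mathbb R^d$. Correlated labels can benefit from one another, but the benefit need not be mutual, and estimates of the correlations may change during training. It is therefore useful to allow transfer between tasks that is both asymmetric and time-varying.

The MGD method of Bai, Ong, He, and Gupta \cite{mgd} allows this. Its main theorem bounds the error of every task for every sequence of row-stochastic transfer matrices. The proof shows that each iteration contracts in the block maximum norm. The rate is that of plain gradient descent, which is slow for weakly regularized models. The usual analyses of momentum do not carry over, because they need an inner product in which the coupling is monotone. Different row-stochastic matrices generally have no such inner product in common.

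In this paper, we accelerate MGD by letting each task keep estimates of its limiting parameter and limiting gradient. Gradients and transferred vectors update these estimates in separate steps. The errors obey a scalar inequality with nonnegative coefficients, so we can still take a maximum over tasks. This gives three results.
\begin{itemize}
\item Theorem~\ref{thm:tv} improves the rate in \cite[Theorem 1]{mgd} by a factor of order $\sqrt{(L+\sigma)/(\xi+\sigma)}$, with a steady-state bound that is no larger. A second tuning gives an explicit rate $\rho_2$ that is at least as fast, at the price of a larger steady-state constant.
\item Theorem~\ref{thm:fix} gives, for every fixed transfer matrix, the rate $\rho_3=1-2\xi/\big(\sigma+\sqrt{\sigma^2+4\xi(L+\sigma)}\big)$.
\item Theorem~\ref{thm:low} shows that $\rho_2$ and $\rho_3$ are exactly optimal among span methods.
\end{itemize}

Section II discusses earlier work. Section III presents the method, its convergence, the lower bounds, and the resulting complexity. Section IV concludes.

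\section{Related Work}

The analysis in \cite{mgd} uses the block maximum norm of \cite{sayed}. Later work \cite{bai22,bai24} compares MGD with single-task gradient descent. The theorem in \cite{bai24} assumes symmetric transfer that stops after finitely many iterations, and its rate is that of a gradient method with step size below $1/(2L)$.

With fixed symmetric transfer, the limit of MGD minimizes a graph-regularized objective. Lower bounds and accelerated methods for that case are given in \cite{hanzely,sadiev}, and they rely on the symmetry. With a fixed irreducible asymmetric matrix, the coupling is monotone in an inner product weighted by the Perron vector. Accelerated methods for a gradient plus a monotone operator \cite{clo,chenwei,nod} then lead to the order $\sqrt{L/\xi}+\sigma/\xi$. We do not claim that order as new. Our contribution for fixed transfer is the exact rate, with a bound on every task that does not depend on the matrix or on $T$.

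For time-varying row-stochastic matrices, \cite{cenedese} proves convergence of modified proximal dynamics to a common equilibrium on strongly connected graphs. Momentum under total asynchrony is studied in \cite{pond} for a single objective. We know of no earlier optimal rate for arbitrary time-varying transfer, even up to constant factors.

Our tools come from single-task optimization. The rate $1-\sqrt{\xi/L}$ is attained by the triple momentum method \cite{tmm} and by the method of \cite{item}, and it was proved optimal by Drori and Taylor \cite{dt}. The function $\psi$ in our potential comes from the analysis of those methods, and our hard costs belong to the family of zero-chain functions in \cite{dt}. The span model follows \cite{scaman}. The new parts are the transfer step, the tunings, and the networks that make the lower bounds exact.

\section{The AMGD Approach}

We first state the problem and the known guarantee. We then define AMGD, prove its convergence, and show that its rates are optimal.

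Vectors are bold, $A'$ is the transpose of $A$, and $\|\cdot\|$ is the Euclidean norm. The collection $(\bm w_1,\dots,\bm w_T)$ is written $\w$. A function is $L$-smooth if its gradient is $L$-Lipschitz.

\subsection{Problem Formulation}

Let $0<\xi<L$ and $\sigma>0$, and let every $f_i:\mathbb R^d\to\mathbb R$ be $\xi$-strongly convex and $L$-smooth. In the notation of \cite{mgd}, $\xi=\min_i\xi_i$ and $L=\max_iL_{f_i}$. We do not need second derivatives. The matrices $\bar M^t=[\bar m_{ij}^t]$ are nonnegative with unit row sums and are otherwise arbitrary. MGD is the iteration
\begin{align*}
\bm w_i^{t+1}=(1-\alpha\sigma)\bm w_i^t+\alpha\sigma\sum_j\bar m_{ij}^t\bm w_j^t-\alpha\nabla f_i(\bm w_i^t).
\end{align*}
For any reference parameters $\w^*$, define the error and the residual
\begin{align*}
E_t=\max_i\|\bm w_i^t-\bm w_i^*\|,\qquad
\delta=\sup_{t}\max_i\Big\|\nabla f_i(\bm w_i^*)+\sigma\sum_j\bar m_{ij}^t(\bm w_i^*-\bm w_j^*)\Big\|.
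\end{align*}
We call $\w^*$ an \emph{equilibrium} if $\delta=0$. For a fixed matrix there is exactly one, because the MGD map is a contraction for small $\alpha$. It is the Nash equilibrium discussed in \cite{mgd}.

Theorem 1 of \cite{mgd} states that, for $0<\alpha<2/(2\sigma+L)$,
\begin{align}\label{old}
\limsup_{t\to\infty}E_t\le\frac{2\alpha\sigma\max_i\|\bm w_i^*\|+\alpha\max_i\|\nabla f_i(\bm w_i^*)\|}{1-\rho(\alpha)},
\end{align}
where $\rho(\alpha)=\max\{1-\alpha\xi,\ \alpha(L+2\sigma)-1\}$ is the contraction factor in its proof. Since $1-\rho(\alpha)\le\alpha\xi$, the right side of \eqref{old} is at least $\delta/\xi$. The smallest contraction factor is
\begin{align*}
\rho_0=1-\frac{2\xi}{L+2\sigma+\xi}.
\end{align*}
A sharper analysis of MGD cannot reduce $\rho_0$. For two tasks with Hessian $\mathrm{diag}\{\xi,L\}$ and $\bar m_{12}=\bar m_{21}=1$, the iteration has the eigenvalues $1-\alpha\xi$ and $1-\alpha(L+2\sigma)$. A faster rate thus requires a change in the iteration.

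\subsection{The Proposed Framework}

Put
\begin{align*}
a=\frac{\sigma}{\sigma+\xi},\quad b=\frac{\sigma}{\sigma+L},\quad a_\pm=\frac{a\pm b}{2},\quad
\kappa=\frac ab,\quad \ell=\kappa-1,\quad
\phi_i(\bm y)=\frac{f_i(\bm y)-\frac\xi2\|\bm y\|^2}{\sigma+\xi}.
\end{align*}
Each $\phi_i$ is convex and $\ell$-smooth, and the equilibrium condition becomes
\begin{align}\label{eq}
\bm w_i^*+\nabla\phi_i(\bm w_i^*)=a\sum_j\bar m_{ij}^t\bm w_j^*.
\end{align}

The method has scalar parameters $\beta,\eta,\tau,k,c,\omega_0$. We write $\epsilon=1-\beta$, $\omega=\epsilon/\beta$, and $\zeta=\ell\eta+\tau$. For $\lambda\ge0$, define the quadratic form
\begin{align*}
Q_\lambda(\bm p,\bm s)=(1+\lambda)\|\bm p+\bm s\|^2-c\|\bm p\|^2-k\ip{\bm s}{\bm p-\bm s/\ell}.
\end{align*}
Its coefficient matrix and the associated gains are
\begin{align*}
Q_\lambda=\begin{bmatrix}1+\lambda-c&1+\lambda-k/2\\1+\lambda-k/2&1+\lambda+k/\ell\end{bmatrix},\qquad
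\begin{bmatrix}\theta_\lambda\\\vartheta_\lambda\end{bmatrix}=\lambda Q_\lambda^{-1}\begin{bmatrix}1\\1\end{bmatrix}.
\end{align*}

Task $i$ keeps estimates $\bm p_i$ and $\bm s_i$ of the two terms on the left of \eqref{eq}. It starts from $\bm p_i^0=\bm y_i^{-1}=\bm w_i^0$, $\bm s_i^0=\nabla\phi_i(\bm w_i^0)$, and $\bm x_i^0=\bm w_i^0-\bm s_i^0/\ell$. The AMGD iteration is
\begin{subequations}\label{amgd}
\begin{align}
&\bm y_i^t=\beta(\bm x_i^t+\bm s_i^t/\ell)+\epsilon\bm p_i^t,\qquad
\bm g_i^t=\nabla\phi_i(\bm y_i^t),\qquad \bm x_i^{t+1}=\bm y_i^t-\bm g_i^t/\ell,\label{query}\\
&\hat{\bm p}_i^t=\bm p_i^t-\eta(\bm g_i^t-\bm s_i^t),\qquad
\hat{\bm s}_i^t=\bm s_i^t+\tau(\bm g_i^t-\bm s_i^t),\label{grad}\\
&\bm u_i^t=a\sum_j\bar m_{ij}^t\bm w_j^t,\qquad \bm z_i^t=\bm u_i^t-\hat{\bm p}_i^t-\hat{\bm s}_i^t,\label{transfer}\\
&\bm p_i^{t+1}=\hat{\bm p}_i^t+\theta_\omega\bm z_i^t,\qquad
\bm s_i^{t+1}=\hat{\bm s}_i^t+\vartheta_\omega\bm z_i^t,\qquad
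\bm w_i^{t+1}=\hat{\bm p}_i^t+\theta_{\omega_0}\bm z_i^t.
\end{align}
\end{subequations}
We call the parameters \emph{admissible} if $0<\beta<1$, $k>0$, $c\ge0$, $\omega_0\ge0$, the matrix $Q_0$ is positive definite, and
\begin{align}\label{adm}
2(\eta-\tau)-2c\eta=k(\epsilon-\tau),\qquad
2\ell(\eta-\tau)=k(\zeta+\tau-1-\epsilon),\qquad
\epsilon\zeta+\tau=2.
\end{align}

For time-varying transfer we use a family indexed by $h\in(0,\sqrt\kappa-1)$ and $\Gamma\ge1$. With $q=\kappa-(1+h)^2$ and $\nu=q/(q+h^2)$, set
\begin{align}\label{family}
\beta=\frac{q+h^2}{\kappa},\quad \tau=\epsilon-\frac\beta h,\quad \eta=\tau+\frac{2q}{h\ell},\quad
k=\frac{4q}{\ell\beta},\quad c=0,\quad \omega_0=\nu\Big(1+\frac{a_+}{a_-}\Gamma\Big)-1.
\end{align}
The three tunings below depend only on $\xi$, $L$, and $\sigma$.

\emph{Tuning I.} Use \eqref{family} with $h=(\sqrt{2\kappa-1}-1)/2$ and $\Gamma=1$, so that $q=h^2$ and $\nu=1/2$. Let $\rho_1^2$ be the unique root $r\in(\beta,1)$ of
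\begin{align}\label{rho1}
r=a^2+a(a-b)\frac{1-r}{r-\beta}.
\end{align}

\emph{Tuning II.} Define
\begin{align*}
r(h)=\beta\Big(1+\frac{q}{h(\ell-h)}\Big),\qquad \Gamma(h)=\frac{\sqrt{h(1+h)(q+h+2h^2)}}{q}.
\end{align*}
Use \eqref{family} with $\Gamma=\Gamma(h)$, where $h$ solves
\begin{align}\label{rho2}
\sqrt{r(h)}=a_++a_-\Gamma(h).
\end{align}
Let $\rho_2$ be the common value of the two sides.

\emph{Tuning III.} Let $\tau\in(0,1)$ solve $(L+\sigma)\tau^2+\sigma\tau=\xi$, and set
\begin{align*}
\rho_3=1-\tau,\quad \beta=\rho_3^2,\quad \eta=\frac{1-\tau^2}{\ell\tau},\quad k=\frac{2a}{\beta},\quad c=\frac{a^2}{\beta},\quad \omega_0=\omega.
\end{align*}

\begin{lemma}\label{lem:adm}
The three tunings are well defined and admissible. Moreover, $\max\{a,1-1/\sqrt\kappa\}<\rho_2<1$.
\end{lemma}
\begin{proof}
In the family \eqref{family},
\begin{align}\label{ids}
\kappa\epsilon=1+2h,\qquad \ell-h=q+h(1+h),\qquad \zeta=\frac{\ell-h}{h}=1+\frac{\kappa\beta}{h}.
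\end{align}
Both sides of the first equation in \eqref{adm} equal $4q/(h\ell)$, and both sides of the second equal $4q/h$. Also $\epsilon\zeta+\tau=(\epsilon\ell-\beta)/h=(\kappa\epsilon-1)/h=2$.

Put $\bm v=\bm p+\bm s$ and $\bar{\bm v}=2(\bm p-\bm s/\ell)-\bm v$. Since $\bm v-\bar{\bm v}=2\kappa\bm s/\ell$ and $k=4\nu\kappa/\ell$,
\begin{align}\label{diag}
Q_\lambda(\bm p,\bm s)=(1+\lambda-\nu)\|\bm v\|^2+\nu\|\bar{\bm v}\|^2,\qquad a\bm p=a_+\bm v+a_-\bar{\bm v}.
\end{align}
Thus $Q_0$ is positive definite. Also $\omega_0\ge0$ whenever $q\Gamma\ge h^2$, which holds for Tuning I. The right side of \eqref{rho1} decreases from $\infty$ to $a^2$ on $(\beta,1)$, so $\rho_1$ is well defined.

As $h$ increases through $(0,\sqrt\kappa-1)$, the function $\Gamma(h)$ increases from $0$ to $\infty$. By \eqref{ids}, $r(h)$ decreases from $\infty$ to $(1-1/\sqrt\kappa)^2$. Hence \eqref{rho2} has a unique root. For $r=r(h)$, writing $1-r=\epsilon-(r-\beta)$ gives
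\begin{align}\label{Gam}
1+\frac{1-r}{\nu(r-\beta)}=\frac{h(1+2h)(\ell-h)-h^2q}{q^2}=\Gamma(h)^2.
\end{align}
If $r\ge1$ at the root, then $\Gamma\le1$, and \eqref{rho2} gives $\sqrt r\le a<1$, a contradiction. So $\rho_2<1$, $\Gamma>1$, and $\rho_2>a$. Finally, $q\Gamma(h)\ge h(1+h)$, so $\omega_0\ge0$.

For Tuning III, write $\rho=\rho_3$. The equation for $\tau$ reads $1-\kappa\tau^2=a(1+\tau)$, and so
\begin{align}\label{ids3}
\zeta=\frac1\tau,\quad \epsilon=\tau(2-\tau),\quad
\eta-\tau=\frac{a(1+\tau)}{\ell\tau}=\frac{a\eta}{\rho},\quad \rho-a=\frac{\ell\tau^2}{1+\tau}.
\end{align}
The three equations in \eqref{adm} hold, with common values $2a\tau/\rho$, $2a(1+\tau)/\tau$, and $2$. Since $\rho>a$, we have $1-c>0$ and
\begin{align*}
\rho^4\det Q_0=a\Big[2\rho(\rho-a)+\tau^2\Big(\frac{2(\rho+a)}{1+\tau}-a\Big)\Big]>0.
\end{align*}
\end{proof}

\subsection{Convergence Analysis}

The following theorem is the accelerated counterpart of \cite[Theorem 1]{mgd}. The rates are compared in Corollary~\ref{cor}.

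\begin{theorem}\label{thm:tv}
Let $(\bar M^t)$ be any sequence of row-stochastic matrices and $\w^*$ any reference. For all $t\ge0$, AMGD satisfies
\begin{align}
E_t&\le\Big(1+\frac L\sigma\Big)\rho_1^tE_0+\frac\delta\xi&&\text{under Tuning I},\label{b1}\\
E_t&\le\Big(1+\frac L\sigma\Big)\rho_2^tE_0+\Big(1+\sqrt{1+\xi/\sigma}\Big)\frac\delta\xi&&\text{under Tuning II}.\label{b2}
\end{align}
\end{theorem}

The proof rests on an inequality for a single task. Let $\bm s_i^*=\nabla\phi_i(\bm w_i^*)$, and write $\tilde{\bm p}_i^t=\bm p_i^t-\bm w_i^*$, $\tilde{\bm s}_i^t=\bm s_i^t-\bm s_i^*$, and $\tilde{\bm u}_i^t=\bm u_i^t-\bm w_i^*-\bm s_i^*$. Define
\begin{align*}
\psi_i(\bm y)&=\phi_i(\bm y)-\phi_i(\bm w_i^*)-\ip{\bm s_i^*}{\bm y-\bm w_i^*}-\frac1{2\ell}\|\nabla\phi_i(\bm y)-\bm s_i^*\|^2,\\
V_i^t&=Q_\omega(\tilde{\bm p}_i^t,\tilde{\bm s}_i^t)+k\psi_i(\bm y_i^{t-1}),\qquad
U_i^t=\beta V_i^t-\epsilon c\|\tilde{\bm p}_i^t\|^2.
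\end{align*}

\begin{lemma}\label{lem:step}
For admissible parameters, $\beta V_i^0\le\kappa^2E_0^2$, $U_i^t\ge0$, and
\begin{align}\label{step}
V_i^{t+1}\le U_i^t+\omega\|\tilde{\bm u}_i^t\|^2,\qquad
\min_{\bm s}Q_{\omega_0}(\bm w_i^{t+1}-\bm w_i^*,\bm s)\le U_i^t+\omega_0\|\tilde{\bm u}_i^t\|^2.
\end{align}
\end{lemma}
\begin{proof}
We omit $i$. A convex $\ell$-smooth function satisfies \cite[Theorem 2.1.5]{nesterov}
\begin{align*}
\phi(\bar{\bm y})\ge\phi(\bm y)+\ip{\nabla\phi(\bm y)}{\bar{\bm y}-\bm y}+\frac1{2\ell}\|\nabla\phi(\bar{\bm y})-\nabla\phi(\bm y)\|^2
\end{align*}
for all $\bm y,\bar{\bm y}$. In particular, $\psi\ge0$. With $\bm x(\bm y)=\bm y-\nabla\phi(\bm y)/\ell$, the inequality rearranges to
\begin{align}\label{interp}
\psi(\bm y)-\psi(\bar{\bm y})\le\ip{\nabla\phi(\bm y)-\bm s^*}{\bm x(\bm y)-\bm x(\bar{\bm y})}.
\end{align}
Taking $\bm y=\bm w^0$ and $\bar{\bm y}=\bm w^*$ gives $\psi(\bm w^0)\le\ip{\tilde{\bm s}^0}{\tilde{\bm p}^0-\tilde{\bm s}^0/\ell}$. As $\beta(1+\omega)=1$, we get $\beta V^0\le\|\tilde{\bm p}^0+\tilde{\bm s}^0\|^2\le\kappa^2E_0^2$.

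Now fix $t$, omit it from $\tilde{\bm p},\tilde{\bm s}$, and put $\bm\Delta=\bm g^t-\bm s^t$. By \eqref{query},
\begin{align*}
\bm x^{t+1}-\beta\bm x^t-\epsilon\bm x(\bm w^*)=\epsilon(\tilde{\bm p}-\tilde{\bm s}/\ell)-\bm\Delta/\ell.
\end{align*}
Take $\bm y=\bm y^t$ in \eqref{interp}, and average the choices $\bar{\bm y}=\bm y^{t-1}$ and $\bar{\bm y}=\bm w^*$ with weights $\beta$ and $\epsilon$. This yields
\begin{align}\label{psistep}
\psi(\bm y^t)-\beta\psi(\bm y^{t-1})\le\epsilon\ip{\tilde{\bm s}}{\tilde{\bm p}-\tilde{\bm s}/\ell}
+\ip{\bm\Delta}{\epsilon\tilde{\bm p}-(1+\epsilon)\tilde{\bm s}/\ell}-\|\bm\Delta\|^2/\ell.
\end{align}
The first two equations in \eqref{adm} say that $2Q_0[-\eta,\tau]'=-k[\epsilon,-(1+\epsilon)/\ell]'$. The third then gives $[-\eta,\tau]Q_0[-\eta,\tau]'=k/\ell$. Hence, by \eqref{grad},
\begin{align*}
Q_0(\hat{\bm p}^t-\bm w^*,\hat{\bm s}^t-\bm s^*)=Q_0(\tilde{\bm p},\tilde{\bm s})
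-k\ip{\bm\Delta}{\epsilon\tilde{\bm p}-(1+\epsilon)\tilde{\bm s}/\ell}+k\|\bm\Delta\|^2/\ell.
\end{align*}
Adding $k$ times \eqref{psistep} removes $\bm\Delta$:
\begin{align}\label{diss}
Q_0(\hat{\bm p}^t-\bm w^*,\hat{\bm s}^t-\bm s^*)+k\psi(\bm y^t)
\le Q_0(\tilde{\bm p},\tilde{\bm s})+k\epsilon\ip{\tilde{\bm s}}{\tilde{\bm p}-\tilde{\bm s}/\ell}+\beta k\psi(\bm y^{t-1})=U^t.
\end{align}
Thus $U^t\ge0$.

For $\lambda\ge0$, consider the nonnegative function
\begin{align*}
(\bm p,\bm s)\mapsto Q_0(\hat{\bm p}^t-\bm p,\hat{\bm s}^t-\bm s)+\lambda\|\bm u^t-\bm p-\bm s\|^2.
\end{align*}
Its quadratic part is $Q_\lambda$ and its minimizer is $(\hat{\bm p}^t+\theta_\lambda\bm z^t,\hat{\bm s}^t+\vartheta_\lambda\bm z^t)$. Evaluating it at $(\bm w^*,\bm s^*)$ and using \eqref{diss} gives
\begin{align*}
Q_\lambda(\hat{\bm p}^t+\theta_\lambda\bm z^t-\bm w^*,\ \hat{\bm s}^t+\vartheta_\lambda\bm z^t-\bm s^*)+k\psi(\bm y^t)\le U^t+\lambda\|\tilde{\bm u}^t\|^2.
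\end{align*}
The choices $\lambda=\omega$ and $\lambda=\omega_0$ prove \eqref{step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Let $\rho$ be $\rho_1$ or $\rho_2$, according to the tuning. Put $V_t=\max_iV_i^t$ and $F_t=E_t+\delta/\sigma$. Since
\begin{align}\label{utilde}
\tilde{\bm u}_i^t=a\sum_j\bar m_{ij}^t(\bm w_j^t-\bm w_j^*)-\frac a\sigma\Big(\nabla f_i(\bm w_i^*)+\sigma\sum_j\bar m_{ij}^t(\bm w_i^*-\bm w_j^*)\Big),
\end{align}
we have $\|\tilde{\bm u}_i^t\|\le aF_t$. By \eqref{diag} and the Cauchy--Schwarz inequality, $a^2\|\bm p\|^2\le\Lambda Q_{\omega_0}(\bm p,\bm s)$, where
\begin{align*}
\Lambda=\frac{a_+^2}{1+\omega_0-\nu}+\frac{a_-^2}{\nu}=\frac{a_-(a_++a_-\Gamma)}{\nu\Gamma}.
\end{align*}
Lemma~\ref{lem:step} therefore gives
\begin{align}\label{rec}
V_{t+1}\le\beta V_t+\omega a^2F_t^2,\qquad E_{t+1}^2\le\Lambda\big(\beta V_t/a^2+\omega_0F_t^2\big).
\end{align}

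Let $R=E_0/b=(1+L/\sigma)E_0$, and set $F_t=R\rho^t$ for $t<0$. Because $0<\rho^2-\beta<\epsilon$,
\begin{align*}
\frac{V_0}{a^2}\le\frac{R^2}{\beta}\le\frac{\omega R^2}{\rho^2-\beta}=\omega\sum_{j\ge1}\beta^{j-1}F_{-j}^2.
\end{align*}
Unrolling \eqref{rec} now yields, for $t\ge0$,
\begin{align}\label{conv}
E_{t+1}^2\le\sum_{j\ge0}\lambda_jF_{t-j}^2,\qquad \lambda_0=\Lambda\omega_0,\quad \lambda_j=\Lambda\omega\beta^j\ \ (j\ge1).
\end{align}
These weights are nonnegative. For $\beta<r\le1$,
\begin{align*}
\Phi(r):=\sum_{j\ge0}\lambda_jr^{-j}=\Lambda\Big(\omega_0+\frac{\epsilon}{r-\beta}\Big)
=(a_++a_-\Gamma)\Big[a_++\frac{a_-}{\Gamma}\Big(1+\frac{1-r}{\nu(r-\beta)}\Big)\Big].
\end{align*}
Under Tuning I, \eqref{rho1} gives $\Phi(\rho^2)=\rho^2$, and $\Phi(1)=a^2$. Under Tuning II, \eqref{rho2} and \eqref{Gam} give $\Phi(\rho^2)=\rho^2$, and $\Phi(1)=\rho(a_++a_-/\Gamma)\le a$.

Put $\gamma=\sqrt{\Phi(1)}<1$ and $B=\delta/(\sigma(1-\gamma))$. The bound $F_n\le R\rho^n+B$ holds for $n\le0$. If it holds for all $n\le t$, then \eqref{conv} and Minkowski's inequality give
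\begin{align*}
E_{t+1}\le R\rho^t\sqrt{\Phi(\rho^2)}+B\sqrt{\Phi(1)}=R\rho^{t+1}+\gamma B.
\end{align*}
Adding $\delta/\sigma$ gives the bound for $n=t+1$. Hence $E_t\le R\rho^t+\gamma B$ for all $t\ge0$. Since $a/(1-a)=\sigma/\xi$, we have $\gamma B=\delta/\xi$ when $\gamma=a$, and $\gamma B\le(1+1/\sqrt a)\delta/\xi$ when $\gamma\le\sqrt a$.
\end{proof}

The steady-state term in \eqref{b1} is at most the right side of \eqref{old}. No method can reduce its coefficient of $\delta$. Indeed, take $T=1$ and $f_1=\frac\xi2\|\cdot\|^2$. The references $\pm\bm w^*$ both have $\delta=\xi\|\bm w^*\|$, and any output is at distance at least $\|\bm w^*\|$ from one of them.

Algorithm 1 of \cite{mgd} computes its matrix once, from the label correlations. In that situation we can use Tuning III.

\begin{theorem}\label{thm:fix}
Let $\bar M^t=\bar M$ be any fixed row-stochastic matrix, and let $\w^*$ be its equilibrium. Under Tuning III, for all $t\ge1$,
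\begin{align*}
E_t\le\Big(1+\frac L\sigma\Big)\sqrt{\frac{3(t+1)}{1-\rho_3^2}}\ \rho_3^{t+1}E_0.
\end{align*}
\end{theorem}
\begin{proof}
Here $\bm w_i^n=\bm p_i^n$ and $\epsilon c=\omega a^2$. By \eqref{step}, \eqref{utilde}, and convexity of the squared norm,
\begin{align*}
V_j^{n+1}\le U_j^n+\epsilon c\sum_l\bar m_{jl}\|\tilde{\bm p}_l^n\|^2.
\end{align*}
Fix $i$ and $t$. Let $\varrho=t/(t+1)$, and let $\bm\pi'$ be row $i$ of $\sum_{n\ge0}\varrho^n\bar M^n$. Then $\bm\pi\ge\bm0$, $\pi_i\ge1$, $\sum_j\pi_j=t+1$, and $\bm\pi'\bar M\le\bm\pi'/\varrho$ entrywise. Since $U_j^n\ge0$,
\begin{align*}
\sum_j\pi_jV_j^{n+1}\le\frac1\varrho\sum_j\pi_j\big(U_j^n+\epsilon c\|\tilde{\bm p}_j^n\|^2\big)=\frac\beta\varrho\sum_j\pi_jV_j^n.
\end{align*}
As $\varrho^{-t}<3$, we obtain $\epsilon c\|\tilde{\bm p}_i^t\|^2\le\beta V_i^t\le3(t+1)\beta^t\kappa^2E_0^2$. Substituting $c=a^2/\beta$ and $\beta=\rho_3^2$ completes the proof.
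\end{proof}

\subsection{Relation with Other Transfer Methods}

Define subspaces by $\mathcal S_i^0=\{\bm0\}$ and
\begin{align}\label{span}
\mathcal S_i^{t+1}=\operatorname{span}\Big(\mathcal S_i^t\cup\nabla f_i(\mathcal S_i^t)\cup\bigcup_{j:\,\bar m_{ij}^t>0}\mathcal S_j^t\Big).
\end{align}
A \emph{span method} is any method whose outputs satisfy $\bm w_i^t\in\mathcal S_i^t$. In each round, a task may evaluate any number of gradients in parallel and receive the whole memory of its current sources. MGD started at zero is a span method, and so are its variants with momentum or variable step sizes. AMGD started at zero is one too, if one round is spent on its initial gradient.

\begin{theorem}\label{thm:low}
For every $n\ge0$, the following instances exist in dimension $n+2$. Each has an equilibrium $\w^*$ with $E_0=1$.
\begin{enumerate}
\item An instance with $2^n$ tasks and time-varying transfer, on which every span method has $E_n\ge\rho_2^{n+1}$.
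\item An instance with $n+1$ tasks and fixed transfer, on which every span method has $E_n\ge\rho_3^{n+1}$.
\end{enumerate}
For every $\varepsilon>0$, both bounds hold up to the factor $1-\varepsilon$ with infinitely differentiable costs.
\end{theorem}

Thus the smallest worst-case error of a span method after $n\ge1$ rounds of time-varying transfer, over all instances with $\delta=0$ and $E_0\le1$, lies between $\rho_2^{n+1}$ and $(1+L/\sigma)\rho_2^{n-1}$. For fixed transfer, its $n$-th root tends to $\rho_3$.

\begin{proof}
Take $(\rho,\eta,\tau,\zeta)$ from Tuning II for part 1 and from Tuning III for part 2. Put $r=\rho^2$ and $\chi=a\eta/(\eta-\tau)$.

\emph{Step 1: scalar relations.} In both cases $\tau<1$, $\eta>\tau$, and
\begin{align}\label{H}
0<\chi\le\rho,\qquad (\zeta-1)(1-\tau)=\zeta r,\qquad \kappa(\rho-a)(\rho-b)(\eta-\tau)^2\le a^2\zeta(1-r).
\end{align}
For Tuning II, $a_-=a\ell/(2\kappa)$ and \eqref{family} give $\chi=a_++a_-h(1+h)/q\le a_++a_-\Gamma=\rho$. Next, $1-\tau=\beta(1+h)/h$, and by \eqref{ids} both sides of the middle relation equal $\beta(1+h)(q+h^2)/h^2$. By \eqref{Gam},
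\begin{align*}
(\rho-a)(\rho-b)=a_-^2(\Gamma^2-1)=a_-^2\,\frac{\kappa h(\ell-h)(1-r)}{q^2},
\end{align*}
so the last relation is an equality.

For Tuning III, \eqref{ids3} gives $\chi=\rho$, and both sides of the middle relation equal $r/\tau$. Also $\kappa(\rho-b)=\ell\rho+\rho-a=\ell/(1+\tau)$, so the last relation reads $a^2\le a^2(2-\tau)$.

\emph{Step 2: one hard cost.} Let $\bm e_0,\dots,\bm e_{n+1}$ be the standard basis of $\mathbb R^{n+2}$, and let $\mathcal X_t=\operatorname{span}\{\bm e_0,\dots,\bm e_t\}$. Define the unit vectors
\begin{align*}
\bm u^{(n)}&=\sqrt{1-r}\sum_{j=1}^n\rho^{j-1}\bm e_j+\rho^n\bm e_{n+1},\\
\bm w^{(n)}&=\varpi_n\bm e_0+\chi\sqrt{1-r}\sum_{j=1}^n\rho^{j-1}\bm e_j+\rho^{n+1}\bm e_{n+1},
\end{align*}
where $\varpi_n=\big(1-\chi^2(1-r^n)-r^{n+1}\big)^{1/2}$ is real because $0<\chi\le\rho$. For $n\ge1$ we construct a convex $\ell$-smooth $\phi$ with
\begin{align}\label{hard}
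\bm w^{(n)}+\nabla\phi(\bm w^{(n)})=a\bm u^{(n)},\qquad \nabla\phi(\mathcal X_t)\subseteq\mathcal X_{t+1}\quad(0\le t<n).
\end{align}
Put $\mu_j=-a\sqrt{1-r}\,\rho^{j-1}/(\eta-\tau)$ and
\begin{align*}
\bm g_j=\tau\sum_{l=1}^{j-1}\mu_l\bm e_l+\mu_j\bm e_j\quad(1\le j\le n),\qquad
\bm g_{n+1}=\tau\sum_{l=1}^n\mu_l\bm e_l-(\rho-a)\rho^n\bm e_{n+1}.
\end{align*}
Let $o_1=0$ and $o_{j+1}=o_j+(1-\tau)\mu_j^2/\ell$, and define
\begin{align*}
P(\bm x)=\max_{1\le j\le n+1}\{\ip{\bm g_j}{\bm x}-o_j\},\qquad
\phi(\bm y)=\min_{\bm x}\Big\{P(\bm x)+\frac\ell2\|\bm y-\bm x\|^2\Big\}-\varpi_n\ip{\bm e_0}{\bm y}.
\end{align*}
This is a Moreau envelope plus a linear function, so it is convex and $\ell$-smooth. Moreover, $\nabla\phi(\bm y)=\bm g-\varpi_n\bm e_0$ if and only if $\bm g\in\partial P(\bm y-\bm g/\ell)$.

For the first claim in \eqref{hard}, consider
\begin{align*}
\bm x^*=\bm w^{(n)}-\frac{\bm g_{n+1}}{\ell}=\varpi_n\bm e_0-\frac\zeta\ell\sum_{j=1}^n\mu_j\bm e_j+\frac{\kappa(\rho-b)}{\ell}\rho^n\bm e_{n+1}.
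\end{align*}
For $j<n$, we have $\ell\ip{\bm g_{j+1}-\bm g_j}{\bm x^*}=\zeta(1-\tau-r)\mu_j^2$. For $j=n$, the same expression equals $\zeta(1-\tau)\mu_n^2-\kappa(\rho-a)(\rho-b)r^n$, which is at least $\zeta(1-\tau-r)\mu_n^2$ by the last relation in \eqref{H}. The middle relation says $\zeta(1-\tau-r)=1-\tau$. Therefore
\begin{align}\label{active}
\ip{\bm g_{j+1}-\bm g_j}{\bm w^{(n)}-\bm g_{n+1}/\ell}\ge(1-\tau)\mu_j^2/\ell\qquad(1\le j\le n).
\end{align}
So the last affine piece of $P$ is maximal at $\bm x^*$. Hence $\nabla\phi(\bm w^{(n)})=\bm g_{n+1}-\varpi_n\bm e_0=a\bm u^{(n)}-\bm w^{(n)}$.

For the second claim, let $\bm y\in\mathcal X_t$, and let $\bar P$ be the maximum of the first $t+1$ pieces of $P$. The minimizer of $\bar P(\bm x)+\frac\ell2\|\bm y-\bm x\|^2$ is $\bm x=\bm y-\bm g/\ell$, where $\bm g\in\partial\bar P(\bm x)$ is a convex combination of $\bm g_1,\dots,\bm g_{t+1}$. Thus $\bm x\in\mathcal X_{t+1}$, and $\ip{\bm x}{\bm e_{t+1}}=-\lambda\mu_{t+1}/\ell$ for some $\lambda\in[0,1]$. For $j>t+1$, the projection of $\bm g_j-\bm g_{t+1}$ on $\mathcal X_{t+1}$ is $(\tau-1)\mu_{t+1}\bm e_{t+1}$, so
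\begin{align}\label{inactive}
\ip{\bm g_j-\bm g_{t+1}}{\bm x}=\lambda(1-\tau)\mu_{t+1}^2/\ell\le o_j-o_{t+1}.
\end{align}
Hence $P(\bm x)=\bar P(\bm x)$. Since $P\ge\bar P$, we get $\bm g\in\partial P(\bm x)$, and so $\nabla\phi(\bm y)\in\mathcal X_{t+1}$.

\emph{Step 3: the network.} We construct by induction an instance $\mathcal I_n$ in $\mathbb R^{n+2}$ whose equilibrium consists of unit vectors. One task, the root, has equilibrium parameter $\bm w^{(n)}$ and satisfies $\mathcal S^t_{\rm root}\subseteq\mathcal X_t$ for $0\le t\le n$. This proves the two bounds, because $\bm w^{(n)}$ is at distance $\rho^{n+1}$ from $\mathcal X_n$.

The instance $\mathcal I_0$ has one task, with cost $\frac\xi2\|\bm y-\bm w^{(0)}\|^2$. An instance can be copied into a larger space by a linear isometry $J$: replace each cost $f$ by $f(J'\bm y)+\frac\xi2\|\bm y-JJ'\bm y\|^2$. This preserves the class of costs, and maps the equilibrium and all the subspaces \eqref{span} by $J$.

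For $n\ge1$, give a new root the cost $(\sigma+\xi)\phi+\frac\xi2\|\cdot\|^2$, with $\phi$ from Step 2. The other tasks are copies of earlier instances, which keep their own transfer coefficients.

For part 1, take one copy of $\mathcal I_t$ for each $t<n$. The unit vector $\bm w^{(t)}$ is at distance $\rho^{t+1}$ from $\mathcal X_t$. The unit vector $\bm u^{(n)}$ is at the same distance from $\operatorname{span}\{\bm e_1,\dots,\bm e_{t+1}\}$. Both subspaces have dimension $t+1$. So there is an isometry $J_t:\mathbb R^{t+2}\to\mathbb R^{n+2}$ that maps the first subspace onto the second and $\bm w^{(t)}$ to $\bm u^{(n)}$. Copy $\mathcal I_t$ by $J_t$. In round $t$, the new root puts weight one on the root of copy $\min\{t,n-1\}$. The number of tasks is $1+\sum_{t<n}2^t=2^n$.

For part 2, $\chi=\rho$ and $\varpi_{n-1}=\sqrt{1-r}$, so the shift $\bm e_j\mapsto\bm e_{j+1}$ maps $\bm w^{(n-1)}$ to $\bm u^{(n)}$. Take one copy of $\mathcal I_{n-1}$ under this shift. The new root always puts weight one on the root of that copy.

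In both cases, every source of the new root has equilibrium parameter $\bm u^{(n)}$. By \eqref{hard}, condition \eqref{eq} holds in every round. In round $t<n$, the subspace received by the new root lies in $\mathcal X_{t+1}$. Together with \eqref{hard}, this gives $\mathcal S_{\rm root}^{t+1}\subseteq\mathcal X_{t+1}$ by induction on $t$.

\emph{Step 4: smoothing.} Inequality \eqref{active} can be written as
\begin{align*}
\ell\ip{\bm g_{j+1}-\bm g_j}{\bm w^{(n)}}\ge\ip{\bm g_{j+1}-\bm g_j}{\bm g_{n+1}}+(1-\tau)\mu_j^2.
\end{align*}
The right side is $((1-\tau)^2+\tau r)\mu_j^2>0$ for $j<n$, and is at least $(1-\tau)^2\mu_n^2>0$ for $j=n$. So \eqref{active} becomes strict if we keep all the vectors and replace $\ell$ by any $\bar\ell>\ell$. Use $\bar\ell$ in the envelope, and choose each $o_{j+1}-o_j$ strictly between the two sides of this strict inequality.

Then $\nabla\phi$ is constant near $\bm w^{(n)}$. Also \eqref{inactive} has a uniform positive margin, so $\nabla\phi(\bm y)\in\mathcal X_{t+1}$ for all $\bm y$ within a fixed positive distance of $\mathcal X_t$. Convolution with a smooth probability density of sufficiently small support therefore preserves \eqref{hard}, as well as convexity and $\bar\ell$-smoothness.

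Applying this with $L$ replaced by any $\underline L\in(\xi,L)$ gives infinitely differentiable $L$-smooth instances with the rate belonging to $\underline L$. Both rates are continuous in $L$, since they are defined by roots of continuous, strictly monotone equations. Taking $\underline L$ close to $L$ proves the last assertion.
\end{proof}

\subsection{Complexity Analysis}

An iteration of \eqref{amgd} needs one gradient per task, the weighted sum in \eqref{transfer}, and $\mathcal O(dT)$ further operations. Its cost therefore has the same order as an iteration of MGD. A rate $\rho$ reduces the transient by a constant factor in order $1/(1-\rho)$ iterations, so it remains to compare these numbers.

\begin{corollary}\label{cor}
Let $N=\sqrt{(L+\sigma)(\xi+\sigma)}/\xi$. Then
\begin{align*}
\frac1{1-\rho_0}=\frac{\kappa+1}{2\sqrt\kappa}N,\qquad
\frac N8\le\frac1{1-\rho_2}\le\frac1{1-\rho_1}\le4N,\qquad
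\frac1{1-\rho_3}=\frac{\sigma+\sqrt{\sigma^2+4\xi(L+\sigma)}}{2\xi}.
\end{align*}
Moreover, $\rho_2\le\rho_0$ always, and $\rho_1<\rho_0$ whenever $\kappa\ge9$.
\end{corollary}
\begin{proof}
Note that $N=\sqrt\kappa/(1-a)$. The formulas for $\rho_0$ and $\rho_3$ follow from their definitions. MGD and AMGD with Tuning I are span methods, so Theorem~\ref{thm:low} gives $\rho_2\le\min\{\rho_0,\rho_1\}$.

Under Tuning I, $\epsilon=\sqrt{2\kappa-1}/\kappa\ge1/\sqrt\kappa$. With $x=1-\rho_1^2$, equation \eqref{rho1} gives $(1-a^2-x)(\epsilon-x)\le a^2x$. Hence
\begin{align*}
1/N\le(1-a^2)\epsilon\le(1+\epsilon)x\le4(1-\rho_1).
\end{align*}

If $\kappa\le64$ or $a\le7/8$, Lemma~\ref{lem:adm} gives $1-\rho_2\le8/N$. Otherwise $a_-^2(1+\rho_2)>1/4$. Under Tuning II, $\nu(\rho_2^2-\beta)\le\epsilon\le2/\sqrt\kappa$, so \eqref{Gam} yields
\begin{align*}
1-a\ge(\rho_2-a)(\rho_2-b)=a_-^2(\Gamma^2-1)\ge a_-^2(1-\rho_2^2)\frac{\sqrt\kappa}{2}\ge(1-\rho_2)\frac{\sqrt\kappa}{8}.
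\end{align*}

Finally, let $\kappa\ge9$ and take $\beta$ from Tuning I. We have $\rho_0-a=\ell(1-\rho_0)/2$ and $\kappa(\rho_0^2-\beta)\ge\sqrt{2\kappa-1}-4(1-a)>4a$. Thus
\begin{align*}
(\rho_0^2-a^2)(\rho_0^2-\beta)>2(a-b)(1-\rho_0)(\rho_0+a)\ge a(a-b)(1-\rho_0^2),
\end{align*}
and \eqref{rho1} gives $\rho_1<\rho_0$.
\end{proof}

For $\xi\le\sigma\le L$, the orders are $L/\xi$ for MGD, $\sqrt{L\sigma}/\xi$ for the best span method under time-varying transfer, and $\sqrt{L/\xi}+\sigma/\xi$ for the best one under fixed transfer. Time variation can therefore cost a power of the condition number, even when the equilibrium never moves.

\section{Conclusion}

AMGD keeps the generality, the per-iteration cost, and, under Tuning I, the steady-state guarantee of MGD, while reducing the iteration count to the optimal order. Tunings II and III attain the exact optimal rates for time-varying and fixed transfer. The optimality statements concern span methods and guarantees that are uniform in $T$ and $d$, as the guarantee of \cite{mgd} is. The time-varying lower bound uses $2^n$ tasks for $n$ rounds, so it does not exclude faster rates for a fixed small $T$. We have not determined whether a single method attains both the exact rate $\rho_2$ and the exact steady-state term $\delta/\xi$.

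\end{document}
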